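\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inp}[1]{\langle#1\rangle}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{condition}{\textbf{Condition}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}
\title{The Minimax Complexity of Non-Convex Wireless Federated Learning: A Converse for All Codes and Uncoded Algorithms That Attain It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server and $N$ workers seek an $\eps$-stationary point of a smooth non-convex risk over orthogonal Rayleigh fading uplinks. The algorithm of Dong \emph{et al.} does so in $O(1/(N\eps^4))$ frames. We determine the optimal number of frames. In high dimension, for small $\eps$ and for links of comparable capacity $C$, it is
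\[
\Theta\Big(\frac{L\Delta}{\eps^2}\Big(1+\frac{\sqrt{N_\eps}}{NC}\Big)\Big),\qquad N_\eps=\min\Big\{N,\frac{G}{\eps^2}\Big\},
\]
where $L$ is the smoothness constant, $\Delta$ is the initial gap, and $G$ bounds the variance of the local gradients. Uncoded transmission attains this order at every signal-to-noise ratio. The converse covers arbitrary randomized codes, unlimited feedback, and adaptive local gradient steps. The same argument shows that the uplink cost on noiseless digital links is $\Theta(d\sqrt{N_\eps}L\Delta/\eps^2)$ bits in dimension $d$. In particular, without a bound on $G$, no protocol improves on the communication cost of MARINA and DASHA by more than the word length.
\end{abstract}

\section*{Nomenclature}
\begin{tabbing}
\textbf{Scalars} \qquad\qquad\= \textbf{Definitions}\\
$d$, $N$, $K$ \> Model dimension, number of workers, number of frames\\
$L$, $\Delta$, $G$ \> Smoothness constant, initial gap, gradient variance bound\\
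$T$, $N_\eps$ \> $L\Delta/\eps^2$ and $\min\{N,G/\eps^2\}$\\
$\gamma_n$, $C_n$, $\omega_n$ \> Signal-to-noise ratio, capacity, and relative variance of link $n$\\
$b$, $Q$ \> Header length and total number of gradient queries\\
\textbf{Vectors}\\
$w_k$, $y_{n,k}$ \> Global model and local gradient $\nabla f_n(w_k)$\\
$v_{n,k}$, $g_{n,k}$ \> Message of worker $n$ and the server's estimate of $y_{n,k}$\\
\textbf{Functions}\\
$f$, $f_n$ \> Empirical risk and local loss\\
$\mathcal R_n$ \> End-to-end map of link $n$
\end{tabbing}

\section{Introduction}
In wireless federated learning (WFL), the data stay with the workers and the server learns about them through noisy, fading uplinks. The number of frames needed for training therefore depends on both the losses and the channels. This work asks for the smallest number that any combination of learning algorithm and channel code can achieve.

\textbf{Related works and motivations.}
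Dong \emph{et al.} \cite{dong} combine principal component analysis (PCA), truncated channel inversion, and Nesterov's momentum. Their main theorem \cite[Theorem 2]{dong} bounds the average squared gradient norm by
\begin{equation}\label{eq:source}
O\Big(\frac{1-\beta}{\eta K}\Big)+O\Big(\frac{\eta}{N(1-\beta)^2}\Big)
\end{equation}
for stepsize $\eta$ and momentum $\beta$. Balancing the error floor against the first term gives $O(1/\sqrt{NK})$.

Better rates are known for compressed communication. With independent unbiased compressors of relative variance $\omega$, MARINA \cite{marina} and DASHA \cite{dasha} need $O((1+\omega/\sqrt N)T)$ rounds, where $T=L\Delta/\eps^2$. With random sparsification they upload $O(d\sqrt N\,T)$ numbers after initialization. To our knowledge, this is the best guarantee for general smooth losses. The recursive momentum of STORM \cite{storm} has also been combined with compression \cite{glomo}.

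These results leave open whether another encoder could do much better. The lower bounds in \cite{huang,he,tyurin} choose an unfavorable compressor and restrict the algorithm to be zero-respecting or linear-spanning. The converses in \cite{jha1,jha2} allow general codes, but concern convex stochastic optimization. Two recent non-convex lower bounds are closer in technique. Xia and Yuan \cite{xia} show that $\Omega(dT)$ function values are needed to optimize one function. Peng, Tang, and Jia \cite{peng} show that $\Omega(\sqrt N\,T)$ gradients are needed for a sum of $N$ individually smooth functions. Both count oracle calls. They do not bound the communication of workers who compute exact gradients freely and then choose what to encode.

\textbf{Contributions.}
\begin{itemize}
\item We replace \eqref{eq:source} by the rate $O((NK)^{-2/3}+1/K)$ with no additional downlink traffic, and by $O(1/K)$ with feedback (Theorems \ref{th:open} and \ref{th:closed}). The recursions are those of STORM and DASHA. What we add is an uncoded link whose relative variance is $O(1+1/C_n)$, and bounds for unequal links.
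\item Our main technical result is a converse for all protocols (Theorem \ref{th:conv}). It matches the upper bounds jointly in $\eps$, $L\Delta$, $G$, $N$, and the capacity, with no logarithmic loss (Theorem \ref{th:main}).
\item We prove that $\Theta(d\sqrt{N_\eps}\,T)$ uplink bits are necessary and sufficient on noiseless links (Theorem \ref{th:bits}). We know of no earlier lower bound of this order for unrestricted encoders.
\end{itemize}

Our hard instance uses the hidden chain of Carmon \emph{et al.} \cite{carmon} and smooth gates in the manner of \cite{arjevani}. The device of a second variable block, in which a hidden vector must be located before the chain advances, appears in \cite{xia}. Here that vector is the average of private shares held by the workers, and only one such vector is active at any point. This keeps local smoothness and gradient variance independent of the chain length. We bound the information about the average with the entropy power inequality, as Oohama did for the Gaussian CEO problem \cite{oohama}.

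\textbf{Organization and notations.}
Section II collects standard facts and Section III defines the model. Section IV gives the algorithms, Section V gives the converse, and Section VI concludes. Proofs are in the appendices.

\emph{Notations.} The norm $\|\cdot\|$ is Euclidean, or the operator norm for derivatives, and $\odot$ is the entrywise product. Mutual information $I$ and differential entropy $\mathsf h$ are in nats. In our statements and proofs, $c_0,c_1,\dots$ and the constants in $O$, $\Omega$, $\Theta$ are absolute.

\section{Preliminaries}
\subsection{Capacity of a Fading Link}
Let $Z$ be exponential with mean one. With channel state information at both ends, the capacity per real channel use at signal-to-noise ratio (SNR) $\gamma$ is \cite{gv}
\begin{equation}\label{eq:cap}
C(\gamma)=\sup\big\{\tfrac12\E\ln(1+ZP(Z)):\ P\ge0,\ \E P(Z)\le\gamma\big\}.
\end{equation}
We use \eqref{eq:cap} only as a definition.

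\subsection{Information and Concentration Inequalities}
\begin{itemize}
\item[(P1)] \emph{Lieb's form of the entropy power inequality} \cite{dct}. If $X_1,\dots,X_m$ are independent vectors in $\R^D$ with densities and finite second moments, then $\mathsf h(m^{-1/2}\sum_lX_l)\ge m^{-1}\sum_l\mathsf h(X_l)$.
\item[(P2)] \emph{Fano's inequality.} If an event concerning $(V,Y)$ has probability at most $p<1$ under the product of the marginals, then its probability is at most $(I(V;Y)+\ln2)/\ln(1/p)$. This is data processing for relative entropy.
\item[(P3)] If $u$ is uniform on the unit sphere of $\R^D$ and $\|x\|\le1$, then $\Pr[|\inp{u,x}|\ge t]\le2\ee^{-Dt^2/2}$ \cite{ball}. If $X\sim\mathcal N(0,I_D/D)$, then $\Pr[\|X\|>2]\le\ee^{-D/2}$ by Gaussian concentration. Also $\Pr[\|X-x\|\le r]\le(\ee r^2)^{D/2}$ for every $x$, by multiplying the maximal density by the volume of the ball.
\end{itemize}

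\section{System Model and Problem Description}
\subsection{Problem Description}
There are $N\ge2$ workers, and the risk is $f=\frac1N\sum_{n=1}^Nf_n$ on $\R^d$. The initial model is $w_0=0$, and $f(0)-\inf f\le\Delta$. The PCA step of \cite{dong} only determines $d$ and the losses $f_n$, so it may be applied beforehand.

\subsection{Signal Model}
Worker $n$ is at a fixed distance $\delta_n$ and has $d$ orthogonal channel uses per frame. The fading vector $h_{n,k}$ has i.i.d.\ $\mathcal{CN}(0,\delta_n^{-\alpha})$ entries and is known at both ends. After phase compensation, the server receives
\begin{equation}\label{eq:chan}
r_{n,k}=|h_{n,k}|\odot s_{n,k}+z_{n,k},\qquad s_{n,k}\in\R^d,\quad\|s_{n,k}\|^2\le p_0,
\end{equation}
where $z_{n,k}\sim\mathcal N(0,\sigma^2I_d)$. All fading and noise vectors are independent. Put
\[
\gamma_n=\frac{p_0}{d\sigma^2\delta_n^\alpha},\qquad C_n=C(\gamma_n),\qquad C_{\min}=\min_nC_n .
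\]
In \cite{dong}, each worker also delivers one scale factor reliably. An exact real number can carry unlimited information, so we model this as a header of $b$ bits.

A \emph{protocol} runs for frames $0,\dots,K-1$, each with three steps.
\begin{enumerate}
\item The server sends arbitrary messages over a reliable downlink. We may thus assume that everyone knows all past fading vectors, received vectors, and headers.
\item Each worker adaptively queries the value and gradient of its own loss at any points it chooses.
\item The current fading is revealed, and each worker sends an input $s_{n,k}$ and a header.
\end{enumerate}
The server then outputs $\hat w$. All decisions are measurable functions of the available information and a shared random seed. The total number of queries, counting $\hat w$ as one, is at most $Q$. The power and query limits hold for every sequence of oracle answers.

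\subsection{An Uncoded Link}
Fix a resolution $\nu>0$ and drop the indices $n,k$. Let
\[
\tau=\max\{1,\tfrac12\ln(1/\gamma)\},\qquad \lambda_0^2=\frac{\nu^2\ee^{-\tau}}{d\sigma^2},
\]
and let $\one[i]$ indicate the event $\delta^\alpha|h[i]|^2\ge\tau$. To send $v\in\R^d$, the worker computes
\[
\lambda_*^2=\frac1{p_0}\sum_i\frac{\one[i]v[i]^2}{|h[i]|^2}.
\]
Its header is the least integer $j\ge0$ for which $\lambda:=2^j\lambda_0\ge\lambda_*$. The input and the server's estimate are
\begin{equation}\label{eq:link}
s[i]=\frac{\one[i]v[i]}{\lambda|h[i]|},\qquad \mathcal R(v)=\ee^\tau\lambda\,\one\odot r=\ee^\tau\one\odot(v+\lambda z).
\end{equation}
The power constraint holds because $\lambda\ge\lambda_*$. The header \emph{overflows} if $j\ge2^b$. Section IV allows headers of any length, and Theorem \ref{th:main} accounts for overflow. We write $\nu=0$ for the variant that sends $\lambda=\lambda_*$ exactly, as \cite{dong} does.

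\section{Algorithm Design and Convergence Analysis}
We use the two conditions of \cite{dong}.

\begin{condition}[Bounded Variance of Gradient]\label{cd:1}
For all $w$, $\frac1N\sum_n\|\nabla f_n(w)-\nabla f(w)\|^2\le G$.
\end{condition}
\begin{condition}[Smoothness]\label{cd:2}
Each $\nabla f_n$ is $L$-Lipschitz.
\end{condition}

An instance is \emph{admissible} if it satisfies both conditions and has gap at most $\Delta$. A protocol is \emph{$\eps$-accurate} if $\Pr[\|\nabla f(\hat w)\|\le\eps]\ge1/2$ on every admissible instance.

\begin{lemma}\label{le:link}
Let $d\ge\max\{3,\gamma_n^{-1/2}\}$ and $\omega_n=2+11/C_n$. For every $v$,
\begin{equation}\label{eq:var}
\E\mathcal R_n(v)=v,\qquad\E\|\mathcal R_n(v)-v\|^2\le\omega_n\|v\|^2+\nu^2 .
\end{equation}
For $\nu>0$, the overflow probability is at most $4^{1-2^b}\omega_n\|v\|^2/\nu^2$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{ap:link}.\end{IEEEproof}

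We assume this lower bound on $d$ whenever \eqref{eq:link} is used. The link differs from that of \cite{dong} in its threshold and in discarding the noise on unused channels. Without the latter step, the relative variance is at least $1/\gamma_n$ for every threshold. With it, the relative variance is $O(1/(\gamma_n\ln(1/\gamma_n)))$ as $\gamma_n\to0$, which reflects the known low-SNR capacity \cite{borade}.

Algorithm \ref{alg} sends gradient differences, so the channel error shrinks as the iterates settle. Its open-loop mode ($\iota=0$) is the STORM recursion \cite{storm} applied to channel errors. Its closed-loop mode ($\iota=1$) is the DASHA recursion \cite{dasha}, with feedback telling each worker what was received. Define
\[
\hat\omega=\max_n\omega_n,\qquad\theta=\frac{\hat\omega}N,\qquad\psi=\frac1N\Big(\sum_n\omega_n^2\Big)^{1/2},
\]
so that $\theta\le\psi\le\hat\omega/\sqrt N$.

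\begin{algorithm}[htb]
\caption{Differential WFL}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} mode $\iota\in\{0,1\}$, weights $a_n$, stepsize $\eta$, lengths $K_0,K_1,K$
\State Each worker sends $y_{n,0}$ in $K_0$ frames, and the server averages the estimates to get $g_{n,0}$
\State Refine $g_{n,0}$ by running lines 6--7 for $K_1$ frames with the model held at $w_0$
\For{$k=1,\dots,K$}
\State The server broadcasts $w_k=w_{k-1}-\frac\eta N\sum_ng_{n,k-1}$
\State Worker $n$, given $g_{n,k-1}$ if $\iota=1$, sends $v_{n,k}=y_{n,k}-(1-a_n)y_{n,k-1}-\iota a_ng_{n,k-1}$
\State The server sets $g_{n,k}=(1-a_n+\iota a_n)g_{n,k-1}+\mathcal R_n(v_{n,k})$
\EndFor
\State \textbf{Output:} $\hat w$ drawn uniformly from $w_0,\dots,w_{K-1}$
\end{algorithmic}
\end{algorithm}

\subsection{The Open-Loop Algorithm}
\begin{theorem}\label{th:open}
Let $\iota=0$ and $a_n=a$, where $0<a\le\min\{1,1/(4\theta)\}$. Take $K_0=\lceil1/a\rceil$, $K_1=0$, and $1/\eta=(2+\sqrt{2\theta/a})L$. On every admissible instance,
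\begin{equation}\label{eq:open}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(w_k)\|^2\le\frac{(8+6\sqrt{2\theta/a})L\Delta+2\theta G}K+4a\theta G+\frac{2\nu^2}{aN}.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{ap:upper}.\end{IEEEproof}

For $\nu=0$, $G>0$, and large $K$, the choice $a=(L\Delta/(KG\sqrt\theta))^{2/3}$ turns \eqref{eq:open} into
\[
O\bigg(\Big(\frac{\hat\omega L\Delta\sqrt G}{NK}\Big)^{2/3}+\frac{L\Delta+\theta G}K\bigg).
\]
The proof uses only \eqref{eq:var}. It therefore also applies to the unmodified link of \cite{dong}, with that link's relative variance, and improves the exponent from $1/2$ to $2/3$ with the same radio resources.

\subsection{The Closed-Loop Algorithm}
\begin{theorem}\label{th:closed}
Let $\iota=1$ and $a_n=1/(3\omega_n)$. Take $K_0=\lceil\hat\omega\rceil$, $K_1=\lceil3\hat\omega\ln(1+G/(2L\Delta))\rceil$, and $1/\eta=(2+3\psi)L$. On every admissible instance,
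\begin{equation}\label{eq:closed}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(w_k)\|^2\le\frac{(4+12\psi)L\Delta}K+11\psi^2\nu^2 .
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{ap:upper}.\end{IEEEproof}

With an exact scale factor there is no error floor, and $G$ enters only through the logarithm in $K_1$.

\begin{remark}[Link Budget]
Both modes use $d$ uplink channel uses and one header per worker per frame. The open-loop mode broadcasts only the model. The closed-loop mode also returns one $d$-dimensional vector to each worker.
\end{remark}

\section{Converse and Minimax Complexity}
\subsection{A Converse for All Protocols}
\begin{theorem}\label{th:conv}
There are constants $c_0\ge3$ and $c_1>0$ with the following property. Let $m\ge2$ be even, let $q\ge1$ be an integer, and let $\mathcal S$ be a set of $mq$ workers whose average capacity is $\bar C$. Suppose that
\begin{equation}\label{eq:hyp}
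G\ge c_0\eps^2\frac Nq,\qquad T\ge c_0\frac N{q\sqrt m},\qquad d\ge c_0T\ln(NQT),\qquad b\le dC_{\min}.
\end{equation}
Then every $\eps$-accurate protocol satisfies
\begin{equation}\label{eq:conv}
K\ge c_1T\,\frac{\sqrt m}N\Big(q+\frac1{\bar C}\Big).
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendices \ref{ap:hard} and \ref{ap:conv}.\end{IEEEproof}

To see where the bound comes from, take $q=1$ and $m=N$. The instance has about $T/\sqrt N$ stages. A stage ends when a query comes near a \emph{key}, which is the average of $N$ private Gaussian shares. Locating a key takes about $d$ nats of information about it. Even with feedback, one nat about the shares gives only $O(1/N)$ nats about the key. Each stage thus costs about $Nd$ nats, or $1/\bar C$ frames. Note that \eqref{eq:hyp} permits a number of local queries exponential in $d/T$.

\subsection{The Optimal Number of Frames}
For a sufficiently large constant $c_2$, consider the accuracy range
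\begin{equation}\label{eq:range}
G\ge c_2\eps^2,\qquad T\ge c_2\sqrt{N_\eps}\,\ln\Big(\ee+\frac G{L\Delta}\Big).
\end{equation}
For fixed positive $G,L,\Delta$ and fixed $N$, it contains all sufficiently small $\eps$.

\begin{theorem}[Main Result]\label{th:main}
Assume \eqref{eq:range} and put
\[
K_\eps=\frac{L\Delta}{\eps^2}\Big(1+\frac{\sqrt{N_\eps}}{NC_{\min}}\Big).
\]
\begin{enumerate}
\item[(i)] With suitable parameters, Algorithm \ref{alg} is $\eps$-accurate with $O(K_\eps)$ frames in total. It uses at most one gradient per worker per frame, and headers of $O(\ln\ln(N\hat\omega(T+G/\eps^2)))$ bits. The open-loop mode suffices when $G<N\eps^2$.
\item[(ii)] Suppose that at least $\max\{2,N/2\}$ workers have $C_n\le\varrho\,C_{\min}$. If $d\ge c_0T\ln(NQT)$ and $b\le dC_{\min}$, then every $\eps$-accurate protocol needs $\Omega(K_\eps/\varrho)$ frames.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{ap:main}.\end{IEEEproof}

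For given SNRs, the query count and header length in (i) do not depend on $d$. For large $d$, Algorithm \ref{alg} is thus one of the protocols covered by (ii). Moreover, $C(\gamma)$ is concave and vanishes at zero. Hence (ii) applies with $\varrho=2^\alpha$ whenever $\max\{2,N/2\}$ workers are at least half as far away as the farthest one.

\begin{remark}[Arbitrary Distances]\label{rm:gap}
Order the capacities as $C_1\le\dots\le C_N$ and let $\Psi=\max_{m\text{ even}}\sqrt m/C_m$. For all sufficiently small $\eps$ and large $d$, Theorem \ref{th:conv} gives $K=\Omega(T(1+\Psi/N))$: use $q=1$ with the $m$ weakest workers, and then $m=2$ with $q=\lfloor N/2\rfloor$. Theorem \ref{th:closed} gives $K=O(T(1+\psi))$. Since $C_n^{-2}\le2\Psi^2/n$ for $n\ge2$, the two bounds are within a factor $O(\sqrt{\ln N})$ as soon as the two weakest links are comparable.
\end{remark}

\subsection{The Optimal Number of Bits}
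A \emph{digital protocol} is defined as in Section III, except that in step 3 a single worker sends one noiseless bit. That worker is determined by the earlier bits and the seed. This covers variable-length messages, adaptive scheduling, and biased or correlated compressors.

\begin{theorem}\label{th:bits}
Assume \eqref{eq:range}. If $d\ge c_0T\ln(NQT)$, then every $\eps$-accurate digital protocol sends
\[
\Omega\Big(d\sqrt{N_\eps}\,\frac{L\Delta}{\eps^2}\Big)
\]
bits in the worst case. If $d\ge N\ln\ln(N(T+G/\eps^2))$, this order is attained with $O(NT)$ queries.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{ap:main}.\end{IEEEproof}

For $G\ge N\eps^2$, the bound is $\Omega(d\sqrt N\,T)$ and matches the number of coordinates sent by MARINA and DASHA. For smaller $G$, the optimal cost is $\Theta(dL\Delta\sqrt G/\eps^3)$, independently of $N$.

\section{Concluding Remarks}
We have determined the frame complexity of the WFL system of \cite{dong} in the range of Theorem \ref{th:main}. In that range the channel matters only through its capacity. Neither channel coding nor local training steps can improve on uncoded gradient differences by more than a constant factor.

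The results are worst-case and theoretical, and three limitations remain. The converse needs a dimension of at least order $T\ln(NQT)$. The optimal uncoded algorithm for $G\ge N\eps^2$ uses per-worker feedback. For very unequal links our bounds need not match, and Remark \ref{rm:gap} only limits the gap.

\appendices
\section{Proof of Lemma \ref{le:link}}\label{ap:link}
The variables $Z_i=\delta^\alpha|h[i]|^2$ are independent exponentials with mean one. Hence $\E\one[i]=\ee^{-\tau}$ and $\E[\one[i]/Z_i]\le\ee^{-\tau}/\tau$. The noise is centered and independent of $h$, so \eqref{eq:link} is unbiased and
\[
\E\|\mathcal R(v)-v\|^2=(\ee^\tau-1)\|v\|^2+\ee^{2\tau}\sigma^2\,\E\Big[\lambda^2\sum_i\one[i]\Big].
\]
We have $\lambda^2\le4\lambda_*^2+\lambda_0^2$. By independence and $d\ge\ee^\tau$,
\[
\E\Big[\lambda_*^2\sum_i\one[i]\Big]\le\frac{\delta^\alpha\|v\|^2}{p_0}\frac{\ee^{-\tau}}\tau\big(1+(d-1)\ee^{-\tau}\big)\le\frac{2\ee^{-2\tau}\|v\|^2}{\sigma^2\gamma\tau}.
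\]
Therefore
\begin{equation}\label{eq:v2}
\E\|\mathcal R(v)-v\|^2\le\Big(\ee^\tau-1+\frac8{\gamma\tau}\Big)\|v\|^2+\nu^2 .
\end{equation}

To compare this with the capacity, use $1+ZP\le(1+2\tau P)\max\{1,Z/(2\tau)\}$ in \eqref{eq:cap}. Since $\ln x\le x-1$, $\ee^{-2\tau}\le\gamma$, and $\tau\ge1$,
\[
2C(\gamma)\le2\tau\gamma+\frac{\ee^{-2\tau}}{2\tau}\le\frac52\tau\gamma .
\]
Thus $8/(\gamma\tau)\le10/C(\gamma)$. If $\tau=1$, then $\ee^\tau-1\le2$. Otherwise $\gamma=\ee^{-2\tau}$, and $\ee^\tau C(\gamma)\le\frac54\tau\ee^{-\tau}\le1$. In both cases \eqref{eq:v2} gives \eqref{eq:var}.

An overflow requires $\lambda_*>2^{2^b-1}\lambda_0$. Since $\E\lambda_*^2/\lambda_0^2\le\|v\|^2/(\gamma\tau\nu^2)\le\omega\|v\|^2/\nu^2$, Markov's inequality proves the last claim.

\section{Proofs of Theorems \ref{th:open} and \ref{th:closed}}\label{ap:upper}
We use only \eqref{eq:var}, $\omega_n\ge2$, and the independence of different transmissions. Let $e_{n,k}=g_{n,k}-y_{n,k}$ and $e_k=\frac1N\sum_ne_{n,k}$. In both modes,
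\begin{equation}\label{eq:err}
e_{n,k}=(1-a_n)e_{n,k-1}+\big(\mathcal R_n(v_{n,k})-v_{n,k}\big).
\end{equation}
Given the past, the last terms are centered and independent across workers. The same holds for the errors in the initial averaging. By induction, all second moments are finite and $\E\inp{e_{n,k},e_{n',k}}=0$ for $n\ne n'$. Define
\[
S=\sum_{k<K}\E\|\nabla f(w_k)\|^2,\quad W=L^2\sum_{k<K}\E\|w_{k+1}-w_k\|^2,\quad\mathcal E=\sum_{k<K}\E\|e_k\|^2 .
\]
Smoothness and the polarization identity give the descent inequality of \cite{page},
\[
\frac2\eta\big(f(w_{k+1})-f(w_k)\big)\le\|e_k\|^2-\|\nabla f(w_k)\|^2-\Big(\frac1{\eta^2}-\frac L\eta\Big)\|w_{k+1}-w_k\|^2 .
\]
If $1/\eta=(2+\varpi)L$ with $\varpi\ge0$, summing over $k$ yields
\begin{equation}\label{eq:desc}
S+(2+\varpi^2)W\le(4+2\varpi)L\Delta+\mathcal E .
\end{equation}
We also use $\frac1N\sum_n\|y_{n,k}\|^2\le G+\|\nabla f(w_k)\|^2$ and $\|\nabla f(w_0)\|^2\le2L\Delta$.

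\emph{Open loop.} Here $v_{n,k}=(1-a)(y_{n,k}-y_{n,k-1})+ay_{n,k}$. By \eqref{eq:var} and \eqref{eq:err},
\[
\E\|e_k\|^2\le(1-a)\E\|e_{k-1}\|^2+2\theta L^2\E\|w_k-w_{k-1}\|^2+2\theta a^2\big(G+\E\|\nabla f(w_k)\|^2\big)+\frac{\nu^2}N .
\]
The initial averaging gives $\E\|e_0\|^2\le a\theta(G+2L\Delta)+\nu^2/N$. Summing the recursion,
\[
\mathcal E\le\theta(G+2L\Delta)+\frac{2\theta}aW+2a\theta(KG+S)+\frac{K\nu^2}{aN}.
\]
Take $\varpi=\sqrt{2\theta/a}$ in \eqref{eq:desc}. The assumption $a\theta\le1/4$ implies $2a\theta\le1/2$ and $2\theta\le\varpi$. Hence
\begin{equation}\label{eq:sw1}
\frac S2+2W\le(4+3\varpi)L\Delta+\theta G+2a\theta KG+\frac{K\nu^2}{aN},
\end{equation}
which proves \eqref{eq:open}.

\emph{Closed loop.} Here $v_{n,k}=y_{n,k}-y_{n,k-1}-a_ne_{n,k-1}$. Since $(1-a_n)^2+2\omega_na_n^2\le1-a_n$,
\begin{equation}\label{eq:rec}
\E\|e_{n,k}\|^2\le(1-a_n)\E\|e_{n,k-1}\|^2+2\omega_nL^2\E\|w_k-w_{k-1}\|^2+\nu^2 .
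\end{equation}
After the initial averaging, the mean squared error of worker $n$ is at most $\|y_{n,0}\|^2+\nu^2$. Applying \eqref{eq:rec} to the $K_1$ frames with a fixed model gives
\[
\E\|e_{n,0}\|^2\le\frac{2L\Delta}{G+2L\Delta}\|y_{n,0}\|^2+3\omega_n\nu^2 .
\]
Sum \eqref{eq:rec} and use that the errors are uncorrelated:
\[
\mathcal E\le\frac1{N^2}\sum_n3\omega_n\big(\E\|e_{n,0}\|^2+2\omega_nW+K\nu^2\big)\le6\psi L\Delta+6\psi^2W+11\psi^2K\nu^2 .
\]
With $\varpi=3\psi$, \eqref{eq:desc} now gives
\begin{equation}\label{eq:sw2}
S+2W\le(4+12\psi)L\Delta+11\psi^2K\nu^2,
\end{equation}
which proves \eqref{eq:closed}.

\section{The Hard Instance}\label{ap:hard}
Fix a $C^\infty$ function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/8]$ and $0$ on $[1/2,\infty)$. For $t\in\R$ and $\zeta\in\R^D$, put
\begin{gather*}
\Gamma(t)=1-\chi(t^2/8),\qquad\rho(t)=\int_0^t\chi(r^2/128)\,dr,\qquad H(t)=\int_0^t\Gamma(2r)\rho'(r)\,dr,\\
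\Pi(\zeta)=\rho(\|\zeta\|)\frac\zeta{\|\zeta\|},\qquad\Pi(0)=0,\qquad B(\zeta)=\chi(8\|\zeta\|^2).
\end{gather*}
These functions have the following properties.
\begin{itemize}
\item $\Gamma(t)=0$ for $|t|\le1$, and $\Gamma(t)=1$ for $|t|\ge2$.
\item $|\rho|,|H|\le8$ and $0\le\rho',H'\le1$. Also $\rho(t)=t$ for $|t|\le4$, $H(t)=0$ for $|t|\le1/2$, and $H'(t)=1$ for $1\le|t|\le4$.
\item $\Pi(\zeta)=\zeta$ for $\|\zeta\|\le4$, and $\|\Pi\|\le8$. The Jacobian $\Pi'$ is symmetric with eigenvalues in $[0,1]$.
\item $B(\zeta)=1$ for $\|\zeta\|\le1/8$, and $B(\zeta)=0$ for $\|\zeta\|\ge1/4$.
\end{itemize}
Their first two derivatives are bounded independently of $D$. For $\Pi$, this holds because $\rho(r)/r$ is constant for $r\le4$ and a multiple of $1/r$ for $r\ge8$.

For $x\in\R^J$, with the convention $x_0=4$, define the gates
\[
\Lambda_j(x)=\Gamma(x_{j-1}/2)\,\chi\Big(\sum_{i\ge j}\Gamma(x_i)\Big),\qquad1\le j\le J .
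\]
On the support of $\Lambda_j$ we have $|x_{j-1}|\ge2$ and $\sum_{i\ge j}\Gamma(x_i)\le1/2$. The second inequality forces $|x_i|<2$ for all $i\ge j$, so \emph{the gates have disjoint supports}. Their gradients and Hessians are $O(1)$, independently of $J$. Indeed, $\sum_{i\ge j}\Gamma(x_i)$ has a bounded diagonal Hessian. Its gradient is bounded on the support because $\Gamma\ge0$ implies $\Gamma'^2\le2\|\Gamma''\|_\infty\Gamma$.

Choose absolute constants $\mu\in(0,1/16]$ and $A$ with $\mu\|\nabla B\|\le1/16$ and $17\|\nabla\Lambda_j\|\le A-2$ everywhere. Let $R=2A\sqrt J/\mu$. Let $U\in\R^{D\times J}$ have orthonormal columns $u_1,\dots,u_J$. Given \emph{shares} $\phi_{j,n}\in\R^D$, define the \emph{keys} $\kappa_j=\frac1N\sum_n\phi_{j,n}$. For $(\xi,\zeta)\in\R^D\times\R^D$, set
\begin{align}
\Phi_n(x,\zeta)&=-A\sum_{j}H(x_j)+\frac{\|\zeta\|^2}2-\sum_j\Lambda_j(x)\Big[\inp{\phi_{j,n},\Pi(\zeta)}+\mu B(\zeta-\kappa_j)\rho(x_j)\Big],\label{eq:Phi}\\
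F_n(\xi,\zeta)&=\Phi_n(x(\xi),\zeta)+\frac\mu4\|\xi\|^2,\qquad x(\xi)=R\,U^{\top}\Pi(\xi/R).\nonumber
\end{align}
The averages $\Phi$ and $F$ over $n$ are obtained by replacing $\phi_{j,n}$ with $\kappa_j$. For $1\le\ell\le J+1$, let $F_n^{(\ell)}$ be $F_n$ with $u_i$ replaced by zero for all $i\ge\ell$.

\begin{lemma}\label{le:hard}
There is a constant $c_3\ge1$ such that the following statements hold.
\begin{enumerate}
\item[(a)] For $\ell\le J$, the function $F_n^{(\ell)}$ is determined by $(u_j,\kappa_j)_{j<\ell}$ and $(\phi_{j,n})_{j\le\ell}$. It equals $F_n$ near every point at which $\|\zeta-\kappa_\ell\|>1/4$ and $|x_i(\xi)|<1/2$ for all $i\ge\ell$.
\item[(b)] Suppose that all $\|\kappa_j\|\le2$ and all $\|\phi_{j,n}\|\le2\varsigma$, where $\varsigma\ge1$. Then $F(0)-\inf F\le c_3J$, $\|\nabla^2F_n\|\le c_3\varsigma$, and
\[
\frac1N\sum_n\|\nabla F_n-\nabla F\|^2\le c_3\max_j\frac1N\sum_n\|\phi_{j,n}\|^2 .
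\]
\item[(c)] If all $\|\kappa_j\|\le2$ and $|x_J(\xi)|<1$, then $\|\nabla F(\xi,\zeta)\|\ge\mu/2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) When $|x_i|<1/2$ for all $i\ge\ell$, the terms $H(x_i)$ with $i\ge\ell$ and the gates $\Lambda_j$ with $j>\ell$ vanish. The other gates do not depend on these coordinates. The only remaining term involving them or $\kappa_\ell$ is $B(\zeta-\kappa_\ell)\rho(x_\ell)$. It vanishes if $x_\ell=0$ or if $\|\zeta-\kappa_\ell\|>1/4$.

(b) At most one gate is active at any point. The bracket in \eqref{eq:Phi}, averaged over $n$, has absolute value at most $16+8\mu\le17$. Thus $F\ge-8AJ-17$, while $F(0)=0$.

For each $n$, the bracket and its first two derivatives are $O(\varsigma)$. Hence $\|\nabla^2\Phi_n\|=O(\varsigma)$ and $\|\nabla_x\Phi_n\|=O(\sqrt J+\varsigma)$. The map $x(\xi)$ has first derivative of norm at most $1$ and second derivative $O(1/R)$. The chain rule gives $\|\nabla^2F_n\|=O(\varsigma)$.

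Finally, $F_n-F=-\sum_j\Lambda_j\inp{\phi_{j,n}-\kappa_j,\Pi(\zeta)}$. Its gradient is $O(\|\phi_{j,n}-\kappa_j\|)$, where the active index $j$ is the same for all $n$. The variance of the shares is at most their second moment, which proves the last bound.

(c) We have $\|\nabla_x\Phi\|\le A\sqrt J+(A-2)+\mu\le2A\sqrt J$. If $\|\xi\|>4R$, then $\|\nabla_\xi F\|\ge2\mu R-2A\sqrt J\ge1$. We may therefore assume $\|\xi\|\le4R$. Then $x=U^\top\xi$ and
\[
\inp{u_i,\nabla_\xi F}=\partial_{x_i}\Phi+\mu x_i/2 .
\]
Let $p\in\{0,\dots,J-1\}$ be the largest index with $|x_p|\ge1$.

Suppose that $p\ge1$ and $|x_p|\le4$. Then $H'(x_p)=1$. The gate derivatives contribute at most $A-2$ to $\partial_{x_p}\Phi$, and the term containing $\rho'$ is nonpositive. So $\inp{u_p,\nabla_\xi F}\le-2+2\mu\le-1$.

Otherwise $p=0$ or $|x_p|>4$. With $j=p+1$, the gate $\Lambda_j$ equals $1$ near $x$ and the other gates vanish there. If $\|\zeta-\kappa_j\|\le1/8$, then $\partial_{x_j}\Phi\le-\mu$, and $|x_j|<1$ gives $\inp{u_j,\nabla_\xi F}\le-\mu/2$. If $\|\zeta-\kappa_j\|>1/8$, consider
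\[
\nabla_\zeta F=\big(\zeta-\Pi'(\zeta)\kappa_j\big)-\mu x_j\nabla B(\zeta-\kappa_j).
\]
The first term equals $\zeta-\kappa_j$ when $\|\zeta\|\le4$, and has norm at least $2$ otherwise. The second has norm at most $1/16$. Thus $\|\nabla_\zeta F\|\ge1/16\ge\mu/2$.
\end{IEEEproof}

\section{Proof of Theorem \ref{th:conv}}\label{ap:conv}
Throughout, $c_0$ is taken sufficiently large.

\emph{Step 1: a random instance.}
Set
\[
D=\lfloor d/2\rfloor,\quad\varsigma=\frac N{q\sqrt m}\ge1,\quad\eps_0=\frac{4\eps}\mu,\quad r_0=\frac{c_3\eps_0\varsigma}L,\quad J=\Big\lfloor\frac{L\Delta}{c_3^2\eps_0^2\varsigma}\Big\rfloor .
\]
By \eqref{eq:hyp}, $1\le J\le T\le D/2$ and $J=\Omega(T/\varsigma)$. Draw $U$ uniformly. Independently, draw i.i.d.\ vectors $X_{j,l}\sim\mathcal N(0,I_D/D)$ for $j\le J$ and $l\le m$. Split $\mathcal S$ into $m$ clusters of $q$ workers. Put $\phi_{j,n}=\varsigma X_{j,l}$ for $n$ in cluster $l$, and $\phi_{j,n}=0$ for $n\notin\mathcal S$. Then
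\[
\kappa_j=m^{-1/2}\sum_lX_{j,l}\sim\mathcal N(0,I_D/D).
\]
Let $f_n(w)=\eps_0r_0F_n(w/r_0)$, ignoring one coordinate if $d$ is odd.

Let $\mathcal G$ be the event that all $X_{j,l}$ and $\kappa_j$ have norm at most $2$. By (P3), $\Pr[\mathcal G^c]\le J(m+1)\ee^{-D/2}\le1/16$. On $\mathcal G$ we have $\frac1N\sum_n\|\phi_{j,n}\|^2\le4N/q$, so the instance is admissible by Lemma \ref{le:hard}(b) and \eqref{eq:hyp}. On the same event, Lemma \ref{le:hard}(c) gives $\|\nabla f\|\ge2\eps$ wherever $|x_J|<1$. From now on, queries are written in the coordinates $(\xi,\zeta)=w/r_0$.

\emph{Step 2: a staged run.}
Order the queries by frame, then by worker, then by local order. Treat the output as a final query in frame $K$. The \emph{staged run} executes the protocol with a modified oracle that keeps a counter $\ell$, initially $1$. On a query $(\xi,\zeta)$, the oracle increments $\ell$ for as long as $\ell\le J$ and $\|\zeta-\kappa_\ell\|\le1/4$. It then answers with $F_n^{(\ell)}$.

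Let $\mathcal B$ be the event that, in the staged run, some query issued while the counter equals $j\le J$ has $|x_i(\xi)|\ge1/2$ for some $i\ge j$. Fix $i\ge j$ and a position in the query order. Condition on $u_1,\dots,u_{j-1}$, all shares, all channel variables, and the seed. These determine whether that query is issued at counter value $j$ and, if so, the query itself. The vector $u_i$ is still uniform on the unit sphere of a subspace of dimension $D-j+1$. Since $\|R\,\Pi(\xi/R)\|\le8R$ and $R^2=O(J)$, (P3) and \eqref{eq:hyp} give
\[
\Pr[\mathcal B]\le2QJ^2\exp\Big(-\frac{D-J}{512R^2}\Big)\le\frac1{16}.
\]
Outside $\mathcal B$, Lemma \ref{le:hard}(a) and induction over the queries show that the staged run and the true run coincide. If in addition the final counter is at most $J$, the output has $|x_J|<1/2$.

\emph{Step 3: information available in one stage.}
Let $k_0=0$. Let $k_j$ be the frame in which the counter moves from $j$ to $j+1$, or $\infty$ if it never does. Put
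\[
I_0=2d\sum_{n\in\mathcal S}C_n,\qquad t=\Big\lfloor\frac{mD}{256I_0}\Big\rfloor .
\]
Call stage $j$ \emph{short} if $k_{j-1}<\infty$ and $k_j\le k_{j-1}+t$.

Fix $j$ and $k$. Condition on $U$, the seed, the shares of stages before $j$, and the channel variables of frames before $k$. These determine whether $k_{j-1}=k$. Suppose that this is so. They then also determine the run up to the moment when the counter reaches $j$. The vectors $X_{j,l}$ and the channel variables of frames $k,k+1,\dots$ keep their original joint law.

From this moment, consider the \emph{frozen run}, in which every query is answered with $F_n^{(j)}$. Pad it with silent frames if the protocol ends. It agrees with the staged run until a query \emph{hits}, meaning that $\|\zeta-\kappa_j\|\le1/4$. The query that ended stage $j-1$, if there is one, counts as its first query. Stage $j$ can be short only if the frozen run has a hit in frames $k,\dots,k+t$.

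Split the clusters into two halves of size $m/2$. Call one half hidden, and condition also on the vectors $X_{j,l}$ of the other half. Write $X$ for the collection of hidden vectors, and let
\[
V=\sqrt{2/m}\sum_{l\text{ hidden}}X_{j,l}\sim\mathcal N(0,I_D/D).
\]
Let $Y$ consist of all fading vectors, received vectors, and headers in frames $k,\dots,k+t-1$ of the frozen run. We claim that, under this conditioning,
\begin{equation}\label{eq:info}
I(V;Y)\le\frac2mI(X;Y)\le\frac2m\,tI_0\le\frac D{128}.
\end{equation}

By Lemma \ref{le:hard}(a), each worker's input and header are functions of the earlier part of $Y$, the current fading, and its own cluster's vector. The likelihood of $Y$ given $X$ is therefore a product of fading densities, header indicators, and Gaussian noise densities. Each factor involves at most one hidden vector, so the hidden vectors remain independent given $Y$. Their conditional laws have densities and finite second moments almost surely. Applying (P1) to these laws and averaging gives
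\[
\mathsf h(V\mid Y)\ge\frac2m\sum_{l\text{ hidden}}\mathsf h(X_{j,l}\mid Y)=\frac2m\mathsf h(X\mid Y).
\]
Since $\mathsf h(V)=\frac2m\mathsf h(X)$, the first inequality in \eqref{eq:info} follows.

For the second inequality, apply the chain rule over frames. The current fading is independent of $X$ and of the past. Given the past and this fading, workers outside the hidden clusters have deterministic inputs and headers, so they contribute nothing. For a hidden worker $n$, the header contributes at most $b\ln2\le dC_n$. To bound its received vector, let
\[
Z_i=\delta_n^\alpha|h_n[i]|^2,\qquad P_i(Z_i)=\frac{\E[s_n[i]^2\mid Z_i]}{\sigma^2\delta_n^\alpha}.
\]
The power constraint gives $\frac1d\sum_i\E P_i(Z_i)\le\gamma_n$. By subadditivity of entropy, and because Gaussians maximize entropy for a given second moment, the received vector contributes at most
\[
\sum_i\big(\mathsf h(r_n[i]\mid Z_i)-\mathsf h(z_n[i])\big)\le\sum_i\tfrac12\E\ln\big(1+Z_iP_i(Z_i)\big)\le dC_n .
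\]
The last step uses concavity and \eqref{eq:cap} with $P=\frac1d\sum_iP_i$. Each frame thus contributes at most $I_0$. The third inequality in \eqref{eq:info} follows from the choice of $t$.

\emph{Step 4: a stage is rarely short.}
Consider the queries in frames $k,\dots,k+t$ made by parties outside the hidden clusters, including the server's output. There are at most $Q$ of them, and they are functions of $Y$. The key $\kappa_j$ equals $V/\sqrt2$ plus a known vector. A hit by one of these queries therefore places $V$ within distance $1/\sqrt8$ of one of at most $Q$ points determined by $Y$.

If $V$ and $Y$ were independent, (P3) would bound the probability of this event by $Q(\ee/8)^{D/2}\le\ee^{-D/4}$. By (P2) and \eqref{eq:info}, its actual probability is at most
\[
\frac{D/128+\ln2}{D/4}\le\frac1{16}.
\]
Every party lies outside at least one of the two halves. Exchanging their roles and averaging over the conditioning shows that each stage is short with probability at most $1/8$.

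\emph{Step 5: conclusion.}
Suppose that $K\le J(t+1)/2$. If the counter reaches $J+1$, then $\sum_j(k_j-k_{j-1})\le K$, so at least $J/2$ stages are short. By Markov's inequality, this has probability at most $1/4$.

Hence, with probability at least $1-\frac1{16}-\frac1{16}-\frac14=\frac58$, the instance is admissible and the true run has $\|\nabla f(\hat w)\|\ge2\eps$. Some fixed admissible instance then has failure probability at least $5/8$, so the protocol is not $\eps$-accurate. We conclude that
\begin{equation}\label{eq:final}
K>\frac{J(t+1)}2\ge\frac J2\max\Big\{1,\frac{mD}{256I_0}\Big\}.
\end{equation}
Substituting $J=\Omega(Tq\sqrt m/N)$, $D\ge d/3$, and $I_0=2dmq\bar C$ proves \eqref{eq:conv}.

\section{Proofs of Theorems \ref{th:main} and \ref{th:bits}}\label{ap:main}
\emph{Theorem \ref{th:main}(i).}
If $G\ge N\eps^2$, use Theorem \ref{th:closed} with $\nu^2=\eps^2/(88\psi^2)$ and $K=\lceil8(4+12\psi)T\rceil$. By \eqref{eq:range}, $K_0+K_1=O(T\hat\omega/\sqrt N)$.

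If $G<N\eps^2$, use Theorem \ref{th:open} with
\[
a=\min\Big\{1,\frac1{64\theta N_\eps}\Big\},\quad\nu^2=\frac{aN\eps^2}{32},\quad K=\big\lceil16(8+6\sqrt{2\theta/a})T+32\theta N_\eps\big\rceil .
\]
Here $\sqrt{2\theta/a}=O(1+\theta\sqrt{N_\eps})$ and $K_0=O(1+\theta N_\eps)$. Also $\theta N_\eps\le T\theta\sqrt{N_\eps}$ by \eqref{eq:range}.

In both cases $\E\|\nabla f(\hat w)\|^2\le\eps^2/4$, and the total number of frames is
\begin{equation}\label{eq:frames}
O\big(T(1+\hat\omega\sqrt{N_\eps}/N)\big).
\end{equation}
This is $O(K_\eps)$ because $\hat\omega=2+11/C_{\min}$. With unlimited headers, Markov's inequality bounds the failure probability by $1/4$.

It remains to limit the headers. An initial message is $y_{n,0}$. Every later message has squared norm at most $2L^2\|w_k-w_{k-1}\|^2$ plus either $2\|y_{n,k}\|^2$ (open loop) or $2\|e_{n,k-1}\|^2$ (closed loop). By \eqref{eq:sw1}--\eqref{eq:sw2}, the sum of $\omega_n\E\|v\|^2/\nu^2$ over all transmissions is bounded by a fixed polynomial in $M=N\hat\omega(T+G/\eps^2)$. By Lemma \ref{le:link}, some $b=O(\ln\ln M)$ makes the probability of any overflow at most $1/4$. The run with $b$-bit headers agrees with the unlimited run unless an overflow occurs, so it is $\eps$-accurate.

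\emph{Theorem \ref{th:main}(ii).}
Take $c_2\ge8c_0$. Let $N'\ge\max\{2,N/2\}$ be the number of workers with $C_n\le\varrho C_{\min}$, and put $q=\lceil c_0N\eps^2/G\rceil$. Either $q=1$ or $q\le2c_0N\eps^2/G\le N/4$. In both cases $N'/q\ge2$. Let $m$ be the largest even integer not exceeding $N'/q$. Then $N/(4q)\le m\le N/q$, and hence
\begin{equation}\label{eq:m}
\frac{N_\eps}{8c_0}\le m\le N_\eps,\qquad\frac N{q\sqrt m}\le4\sqrt m .
\end{equation}
Thus \eqref{eq:hyp} holds. Choosing $\mathcal S$ among these $N'$ workers gives $K=\Omega(T\sqrt{N_\eps}/(N\varrho C_{\min}))$. A second application of Theorem \ref{th:conv}, with $m=2$ and $q=\lfloor N/2\rfloor$, gives $K=\Omega(T)$. Together these prove (ii).

\emph{Theorem \ref{th:bits}, lower bound.}
Appendix \ref{ap:conv} uses two properties of the uplink: the likelihood factors over clusters, and a frame carries at most $I_0$ nats. Both hold for digital protocols with $I_0=\ln2$, since the likelihood is then a product of indicators, each involving one worker. Choose $m$ and $q$ as above with $N'=N$. By \eqref{eq:m}, $J=\Omega(T/\sqrt m)$. Then \eqref{eq:final} gives $K=\Omega(d\sqrt m\,T)=\Omega(d\sqrt{N_\eps}\,T)$.

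\emph{Theorem \ref{th:bits}, upper bound.}
We replace $\mathcal R_n$ by random sparsification followed by stochastic rounding, as in \cite{qsgd}. Let $d'=\lceil d\sqrt{N_\eps}/N\rceil$. For each transmission, use the seed to choose $d'$ coordinates uniformly and independently of other transmissions. Let $\tilde v$ be the restriction of $(d/d')v$ to them. Define $\lambda$ and the header as in Section III, with $\lambda_*=\|\tilde v\|/\sqrt{d'}$ and $\lambda_0=2\nu/\sqrt{d'}$.

Round each $\tilde v[i]/\lambda$ without bias to an adjacent integer. The absolute values of these integers sum to at most $2d'$, so a signed unary code uses at most $4d'$ bits. The decoded vector is unbiased, and its variance is at most
\[
\Big(\frac d{d'}-1\Big)\|v\|^2+\frac{d'}4\E\lambda^2\le\frac{2d}{d'}\|v\|^2+\nu^2 .
\]
Also $\E\lambda_*^2/\lambda_0^2=d\|v\|^2/(4d'\nu^2)$. Both conclusions of Lemma \ref{le:link} therefore hold with $\omega_n=2d/d'\in[2,2N/\sqrt{N_\eps}]$. By \eqref{eq:frames}, $O(T)$ rounds suffice. Each round uses at most $N$ queries and $N(4d'+b)=O(d\sqrt{N_\eps})$ bits, which completes the proof.

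\end{document}
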